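\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\elu}{elu}

\title{Principled Adversarial Training without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein adversarial training comes with guarantees when the transport penalty $\gamma$ exceeds a bound $L$ on the curvature of the loss. The adversary's problem is then concave, but its perturbations are small. We remove this restriction for deep networks with smooth coordinatewise activations. For every $\gamma>0$, a search that adds noise to the backward pass solves the adversary's problem globally to accuracy $\eps$. Let $\kappa=\max\{1,L/\gamma\}$. If the data have a smooth density, the expected cost is $C(\log\frac1\eps)^{O(\kappa^2)}$ passes through the network, where $C$ depends on neither the input dimension nor the width. On arbitrary inputs the cost is $(\kappa/\eps)^{O(\kappa^2)}$, and the order of this exponent is optimal under the exponential time hypothesis. For smooth densities, robust training at any fixed penalty therefore attains the convergence rate of ordinary training up to logarithms. We also obtain tight certificates for the worst-case risk over Wasserstein balls.
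\end{abstract}

\section{Introduction}

Consider a classifier with parameters $\theta$, cross-entropy loss $\ell(\theta;x,y)$, and data $Z=(X,Y)\sim P_0$, where $X\in\R^d$. An adversary may move $x_0$ to $x$ at cost $\frac12\nm{x-x_0}^2$, but may not change labels. Let $W_c$ be the resulting optimal transport cost. Sinha, Namkoong, Volpi and Duchi~\cite{SNVD} proposed to minimize the penalized worst-case risk $\sup_P\{\E_P[\ell(\theta;Z)]-\gamma W_c(P,P_0)\}$, which equals
\begin{equation}\label{eq:surrogate}
F(\theta)=\E_{P_0}[\phi_\gamma(\theta;Z)],\qquad
\phi_\gamma(\theta;x_0,y)=\sup_{x\in\R^d}\Big\{\ell(\theta;x,y)-\frac\gamma2\nm{x-x_0}^2\Big\}.
\end{equation}
They bounded the Lipschitz constant of $\nabla_x\ell$ by a number $L$ computed from the spectral norms of the layers; see~\eqref{eq:L} below. For $\gamma>L$ the supremum is strongly concave, and gradient ascent solves it in $O(\log\frac1\eps)$ steps in any dimension. Robust training and certification then cost little more than their ordinary counterparts.

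The condition $\gamma>L$ is severe. In their MNIST experiments, models that satisfy it are about as vulnerable as models trained with no adversary. For smaller $\gamma$ their method has no guarantee, and they leave efficient certified training against large perturbations as an open question.

We show that concavity is unnecessary. Fix any $\gamma>0$ and let $\kappa=\max\{1,L/\gamma\}$, with the same $L$. One algorithm computes the global supremum in~\eqref{eq:surrogate} to accuracy $\eps$ at the following cost, counted in forward and backward passes.
\begin{center}
\begin{tabular}{lll}
Input $x_0$ & Cost & Independent of\\ \hline
drawn from a smooth density & $C(\log\frac1\eps)^{O(\kappa^2)}$ on average & dimension, width\\
arbitrary & $(\kappa/\eps)^{O(\kappa^2)}$ & dimension, width, depth
\end{tabular}
\end{center}
The first line is our main result. It covers every density whose logarithm has a Lipschitz gradient, and every distribution once Gaussian noise has been added to it. The algorithm is correct on all inputs; the density affects only its running time.

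We give the algorithm, its consequence for training, and a matching lower bound for the second line in Section~\ref{sec:approach}. In Section~\ref{sec:cert} we compute the worst-case risk over Wasserstein balls of all radii. Section~\ref{sec:nets} verifies our assumptions for neural networks. The constants are large, and we make no claim of practical speed.

\paragraph{Robust optimization and adversarial training}
Verifying ReLU networks is NP-hard~\cite{Katz}. It remains hard when parameterized by the input dimension~\cite{Froese} and after random perturbation of the weights~\cite{Solt}. For smooth networks, Singla and Feizi~\cite{SF} derive certificates from curvature bounds, again by restricting a multiplier to the range that gives convexity. Vardi, Shamir and Srebro~\cite{VSS} show that spectral norms control sample complexity independently of width for certain analytic activations, but not for ReLUs. Our results use coordinatewise smoothness for a computational purpose.

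\paragraph{Distributionally robust optimization}
Wasserstein duality holds very generally~\cite{BM,ZYG}, but evaluating the dual has required concavity or low-dimensional structure, such as affine decision rules~\cite{BMZ} or dependence on a low-rank projection~\cite{MRR}. Entropic regularization~\cite{WGX} changes the objective. The closest recent work is that of Abdollahpoorrostam et al.~\cite{Brenier}, who study~\eqref{eq:surrogate} for neural networks in the nonconcave regime. They improve attacks by enforcing cyclical monotonicity, which is necessary for optimality but not sufficient. We know of no earlier bound for deep networks in this regime that is polynomial in both $d$ and $1/\eps$.

Several of our tools are classical. The Gaussian shift in Lemma~\ref{lem:hit} comes from the proof of the dual Sudakov inequality~\cite{LT}, and its iteration over scales resembles Ma\~n\'e's bound on the dimension of invariant sets~\cite{Mane}. That random inputs leave few near-optimal solutions is a theme of smoothed analysis~\cite{ST,BV}. Lemma~\ref{lem:convex} rests on a proximal form of the Br{\o}ndsted--Rockafellar inequality~\cite{Carlier}, and Lemma~\ref{lem:change} is an elementary relative of Ramer's change of variables~\cite{Ramer}.

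\section{Proposed approach}\label{sec:approach}

Fix the parameters and the label, and let $\alpha$ bound $\nm{\nabla_x\ell}$. By measuring inputs in units of $\alpha/\gamma$ and losses in units of $\alpha^2/\gamma$, we may take $\alpha=\gamma=1$. The task is to maximize
\[
\Phi(x)=\ell(x)-\tfrac12\nm{x-x_0}^2,\qquad\text{with maximum }\phi(x_0).
\]
A maximizer $x^\star$ is a fixed point of $x\mapsto x_0+\nabla\ell(x)$, and for $L<\gamma$ this map is a contraction. Our first observation is that for any $L$, a randomized version of the map halves the distance to $x^\star$ with probability $e^{-O(\kappa^2)}$.

Noise added to the input would not achieve this, because its norm grows with $d$. We add it to the activation derivatives used by backpropagation. There it multiplies the backpropagated vector $v$ coordinatewise, and $\E\nm{\diag(\xi)v}^2=\nm v^2$ at every width. Here and below $\xi$ is a standard Gaussian vector, $\nm\cdot$ is the Euclidean or operator norm, and $\nm\cdot_F$ is the Frobenius norm.

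\begin{assumption}\label{as:loss}
We have $\nm{\nabla\ell}\le1$, and $\nabla\ell$ is $\kappa$-Lipschitz with $\kappa\ge1$. Moreover:
\begin{itemize}
\item[(a)] $\nabla\ell=G\circ S$, where $S$ is a $\kappa$-Lipschitz map into a Euclidean space, $G$ is continuous, and $\E\nm{G(S(x)+s\xi)-\nabla\ell(x)}^2\le2s^2$ for all $x$ and $s\in[0,1]$.
\item[(b)] $\nabla\ell=H\circ A$, where $A$ is a $\kappa$-Lipschitz map into a Euclidean space. For some $B\ge1$ we have $\nm H\le B$, the Jacobian $DH$ is $B$-Lipschitz with $\nm{DH}_F\le B$, and $\E\nm{H(a+s\xi)-H(a)}^2\le B^2s^2$ for all $a$ and $s$.
\end{itemize}
\end{assumption}

\noindent Part (b) is used only in the analysis. A \emph{pass} is one evaluation of $\ell$, $S$ and $G$, together with one Gaussian draw and $O(d)$ operations on real numbers.

\begin{assumption}\label{as:density}
The input $X$ has a positive density $p$ on $\R^d$ such that $\log p(x)+\nm x^2/(2\tau^2)$ is convex.
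\end{assumption}

\noindent This holds if $\nabla\log p$ is $\tau^{-2}$-Lipschitz. It also holds for any distribution convolved with $\mathsf N(0,\tau^2I)$, since logarithms of Laplace transforms are convex. For labeled data we impose it on each class.

\subsection{Finding worst-case perturbations}

A \emph{probe} of length $j$ and radius $\varrho\le12$ from a point $u$ is the random sequence
\[
u_0=u,\qquad u_{i+1}=x_0+G\Big(S(u_i)+\frac{2^{-i}\varrho}{12}\,\xi_i\Big),\quad i=0,\dots,j-1,
\]
with independent $\xi_i$. Call a set \emph{$r$-separated} if its pairwise distances exceed $r$. For $r\in(0,1]$, let $N_r(x_0)$ be the largest size of an $r$-separated subset of the near-optimal set
\[
\X_r(x_0)=\Big\{x:\Phi(x)\ge\phi(x_0)-\frac{r^2}{256\kappa}\Big\}.
\]
Throughout, $k=106\kappa^2$.

\begin{lemma}\label{lem:probe}
Let Assumption~\ref{as:loss} hold.
\begin{itemize}
\item[(i)] If $\nm{x-u}\le\varrho\le12$ and $\nm{\nabla\Phi(x)}\le2^{-j-1}\varrho$, then $\nm{u_j-x}\le2^{-j}\varrho$ with probability at least $2^{-kj}$.
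\item[(ii)] An $r$-separated subset of $\X_r(x_0)$ has at most $(4\varrho/r)^k$ points in any ball of radius $\varrho\ge r$. Also $N_r(x_0)\le(8/r)^k$.
\end{itemize}
\end{lemma}

\noindent See Section~\ref{pf:probe} for the proof. Thus the near-optimal points behave like a set of dimension $k$. Our second observation, and the core of the paper, is that at a typical input they behave like a set of dimension zero.

\begin{proposition}\label{prop:count}
Under Assumptions~\ref{as:loss} and~\ref{as:density}, $\E N_r(X)\le C(\log\frac8r)^{3k}$ for all $r\in(0,1]$, where $C$ depends only on $\kappa$, $B$ and $\tau$.
\end{proposition}

\noindent See Section~\ref{pf:count} for the proof. The difficulty is that the directions along which near-ties occur vary with the input. We capture them by a few noisy gradient fields and show that a small random move along those fields breaks the ties. We then show that the move barely changes the data distribution, regardless of $d$.

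Algorithm~\ref{alg} uses probes to follow all near-optimal points through successively finer scales.

\begin{algorithm}[h]
\caption{Global maximization by noisy backpropagation}\label{alg}
\begin{algorithmic}
\State Set $T=\lceil\log_4\frac1\eps\rceil$, $\bar N=2^{(T+3)k}$, $j=\lceil\log_2(92\kappa)\rceil$, $n=\lceil2^{kj}\log(T\bar N^2)\rceil$, $\U_0=\{x_0\}$.
\For{$t=1,\dots,T$, with $r=2^{-t}$}
\State From each $u\in\U_{t-1}$, run $n$ independent probes of length $j$ and radius $4r$.
\State Keep the endpoints that lie within $5r$ of their starting points.
\State Delete those whose value of $\Phi$ is more than $r^2/(512\kappa)$ below the best one kept.
\State Let $\U_t$ be a maximal $r$-separated subset of the rest. Leave the loop if $|\U_t|>\bar N$.
\EndFor
\State Return the point $\hat x$ with the largest value of $\Phi$ among $x_0$ and all endpoints.
\end{algorithmic}
\end{algorithm}

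\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:loss} hold and $\eps\in(0,\frac14]$. For every $x_0$, Algorithm~\ref{alg} satisfies $\E[\phi(x_0)-\Phi(\hat x)]\le\eps$ and uses at most $(\kappa/\eps)^{O(\kappa^2)}$ passes. If $x_0$ is drawn from a distribution satisfying Assumption~\ref{as:density}, the expected number of passes is at most $C(\log\frac1\eps)^{O(\kappa^2)}$, where $C$ depends only on $\kappa$, $B$ and $\tau$. The constants in the exponents are absolute.
\end{theorem}

\noindent See Section~\ref{pf:main} for the proof. By Markov's inequality, the best of $\lceil\log_2\frac1\delta\rceil$ runs is $2\eps$-optimal with probability at least $1-\delta$. Section~\ref{sec:nets} gives the following form of the theorem in the original units.

\begin{corollary}\label{cor:nets}
Consider a smooth network of depth $D$, any $\gamma>0$, and any $\kappa\ge\max\{1,L/\gamma\}$. The conclusions of Theorem~\ref{thm:main} hold for the supremum~\eqref{eq:surrogate}, with $C$ depending only on $\kappa$, $D$ and a lower bound on $\gamma\tau^2$.
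\end{corollary}

\subsection{Training by stochastic gradient descent}

Let $\Theta$ be a closed convex set of parameters on which $\max\{1,L/\gamma\}\le\kappa$ and $F$ is finite. For $z=(x_0,y)$ and $\nm{x-x_0}\le\sqrt{8\kappa/\gamma}$, suppose that $\nabla_\theta\ell(\cdot\,;x,y)$ is bounded by $g(z)$ and is $h(z)$-Lipschitz on $\Theta$, where $\E g(Z)^2\le\bar g^2$ and $\E h(Z)\le L_{\theta\theta}$. Such bounds exist when $\Theta$ is compact and $\E\nm X^2<\infty$.

Because maximizers need not be unique, we measure stationarity by the gradient of the Moreau envelope $\widetilde F(\theta)=\min_{\theta'\in\Theta}\{F(\theta')+L_{\theta\theta}\nm{\theta'-\theta}^2\}$. At step $t$, draw a fresh $(x^t,y^t)\sim P_0$, compute $\hat x^t$ to accuracy $\eps$ by Corollary~\ref{cor:nets}, and set $\theta^{t+1}=\mathsf{Proj}_\Theta(\theta^t-\eta\nabla_\theta\ell(\theta^t;\hat x^t,y^t))$.

\begin{corollary}\label{cor:sgd}
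For $\theta^0\in\Theta$ and $\eta=\sqrt{F(\theta^0)/(L_{\theta\theta}\bar g^2T)}$,
\[
\frac1T\sum_{t=0}^{T-1}\E\nm{\nabla\widetilde F(\theta^t)}^2\le8\bar g\sqrt{\frac{L_{\theta\theta}F(\theta^0)}T}+8L_{\theta\theta}\eps.
\]
Under Assumption~\ref{as:density}, the expected total cost is $CT(\log\frac1\eps)^{O(\kappa^2)}$ passes and $T$ parameter updates.
\end{corollary}

\noindent See Section~\ref{pf:sgd} for the proof, which follows~\cite{DD,JNJ} once the inner problem is solved. This is the usual $T^{-1/2}$ rate of nonconvex stochastic optimization, now at every penalty.

\subsection{The density and the penalty are both needed}

Let $N$ be the bit length of an instance. The randomized exponential time hypothesis (ETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$.

\begin{theorem}\label{thm:hard}
Consider networks with one hidden layer of ELU units and two classes.
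\begin{itemize}
\item[(a)] Under randomized ETH there is $c>0$ such that, for every sufficiently large constant $\kappa$, no algorithm estimates $\phi_1$ to within $\eps$ in time $O((N/\eps)^{c\kappa^2})$ on all instances with $L\le\kappa$.
\item[(b)] Estimating $\max_{\nm x\le1}\ell(x)$ to within $\eps$ is NP-hard, even if $L\le1$ and $1/\eps$ is polynomial in $N$.
\end{itemize}
\end{theorem}

\noindent See Section~\ref{pf:hard} for the proof. By (a), the worst-case exponent in Theorem~\ref{thm:main} has the right order, and the polylogarithmic bound needs some assumption on the input. By (b), even the polynomial bound fails for a pointwise norm constraint in place of the transport penalty.

\section{Certificate of robustness}\label{sec:cert}

Fix a smooth network and let $R(\rho)=\sup\{\E_P[\ell(Z)]:W_c(P,P_0)\le\rho\}$. For $\rho>0$, Wasserstein duality states that
\begin{equation}\label{eq:dual}
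R(\rho)=\inf_{\gamma>0}\{\gamma\rho+\E_{P_0}[\phi_\gamma(Z)]\};
\end{equation}
see~\cite{BM}, and~\cite{ZYG} for costs that take the value $+\infty$. The certificate of~\cite{SNVD} can be evaluated only for $\gamma\ge L$, so it is tight only for small $\rho$. We can evaluate the whole relevant range.

Suppose that for each label $y$ there is a point $x_y$ at which the network gives $y$ probability at most $\frac12$. Any classifier that predicts two different labels has such points. Let $\rho_1\ge\frac12\E\nm{X-x_Y}^2$ be positive, let $\kappa=\max\{1,6L\rho_1\}$, and let $\bar v\ge\E(\ell(Z)+\kappa)^2$.

\begin{theorem}\label{thm:cert}
Let $\eps,\delta\in(0,\frac14]$. Using $O(\bar v\eps^{-3}\log^2\frac\kappa{\eps\delta})$ runs of Algorithm~\ref{alg} on samples from $P_0$, one can compute a function $\widehat R$ such that, with probability at least $1-\delta$, for all $\rho>0$,
\[
R(\rho)\le\widehat R(\rho),\qquad\text{and}\qquad\widehat R(\rho)\le R(\rho)+4\eps\ \text{ whenever }R(\rho)\le\tfrac12.
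\]
Each run has the cost in Corollary~\ref{cor:nets}, with this $\kappa$ and some $\gamma\ge1/(6\rho_1)$.
\end{theorem}

\noindent See Section~\ref{pf:cert} for the proof. Cross-entropy bounds the error rate by $R(\rho)/\log2$. The certificate is therefore tight at every radius at which this bound is below $72\%$.

\section{Bounds on noise sensitivity of neural networks}\label{sec:nets}

A \emph{smooth network} is given by $f_0(x)=x$ and $f_l=\sigma_l(\theta_lf_{l-1}+b_l)$ for $l=1,\dots,D$, with $\theta_l\ne0$. Each $\sigma_l$ acts coordinatewise, $|\sigma_l'|\le L_l^0$ with $L_l^0>0$, and $\sigma_l'$ is $L_l^1$-Lipschitz. This includes ELU, sigmoid, softplus and identity activations. Convolutions and average pooling are absorbed into the matrices $\theta_l$. The loss is $\ell(x)=-\log q_y(f_D(x))$, where $q$ is the softmax map. The constants of~\cite[Section 4]{SNVD} are
\begin{equation}\label{eq:L}
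\alpha_l=\prod_{i\le l}L_i^0\nm{\theta_i},\qquad
\beta_D=\alpha_D\sum_{l\le D}\frac{L_l^1}{(L_l^0)^2}\alpha_l,\qquad
L=\sqrt2\,\beta_D+\alpha_D^2.
\end{equation}

\begin{proposition}\label{prop:nets}
Let $\alpha=\sqrt2\,\alpha_D$ and $\kappa\ge\max\{1,L/\gamma\}$. The rescaled loss $x\mapsto(\gamma/\alpha^2)\,\ell(\alpha x/\gamma)$ satisfies Assumption~\ref{as:loss} with $B=O(D^22^D)$. The map $S$ is one forward pass and $G$ is one backward pass.
\end{proposition}

\noindent See Section~\ref{pf:nets} for the proof. Since $\alpha^2/\gamma\le2\kappa$, accuracy $\eps/(2\kappa)$ after rescaling gives accuracy $\eps$ before it. The rescaled input satisfies Assumption~\ref{as:density} with parameter $\gamma\tau/\alpha\ge\sqrt{\gamma\tau^2/(2\kappa)}$, hence also with this smaller parameter. Corollary~\ref{cor:nets} now follows from Theorem~\ref{thm:main}.

\section{Discussion and future work}

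For smooth networks, the adversary's problem remains tractable after it ceases to be concave. At every fixed ratio $L/\gamma$ it can be solved in polynomial time, and on smooth data its cost is polylogarithmic in the accuracy and independent of the dimension.

Several limitations remain. Our proof gives $C=\exp(O(B^4\kappa^8))\min\{1,\tau\}^{-k}$, and the bound $L$ is itself large for trained networks: the MNIST values in~\cite{SNVD} reach $2\times10^6$. It would be valuable to replace $L$ by a quantity measured near the data, and to remove the depth from $C$. As in the concave case, training is only guaranteed to approach stationarity in $\theta$. Finally, attention and layer normalization do not act coordinatewise and are not covered.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:probe}}\label{pf:probe}

\begin{lemma}\label{lem:hit}
Let $s,v>0$. If $\E\nm{G(a+s\xi)-G(a)}^2\le v^2$, then for every $a'$,
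\[
\mathbb P\big(\nm{G(a'+s\xi)-G(a)}\le2v\big)\ge\tfrac12\exp\big(-\nm{a-a'}^2/(2s^2)\big).
\]
\end{lemma}
\begin{proof}
Let $E$ be the set of $\xi$ with $\nm{G(a\pm s\xi)-G(a)}\le2v$ for both signs. It is symmetric, and has probability at least $\frac12$ by Markov's inequality. With $h=(a'-a)/s$,
\[
\mathbb P(\xi+h\in E)=e^{-\nm h^2/2}\,\E[1_E(\xi)\cosh\ip h\xi]\ge\tfrac12e^{-\nm h^2/2}.\qedhere
\]
\end{proof}

For (i), put $\varrho_i=2^{-i}\varrho$ and suppose $\nm{u_i-x}\le\varrho_i$ for some $i<j$. Apply Lemma~\ref{lem:hit} with $a=S(x)$, $a'=S(u_i)$, $s=\varrho_i/12$ and $v=\sqrt2s$. With conditional probability at least $\frac12e^{-72\kappa^2}\ge2^{-k}$, the point $u_{i+1}$ is within $\varrho_i/4$ of $x_0+\nabla\ell(x)=x+\nabla\Phi(x)$. Since $\nm{\nabla\Phi(x)}\le\varrho_i/4$, it is then within $\varrho_{i+1}$ of $x$. Multiply these probabilities.

For (ii), $\nabla\Phi$ is $2\kappa$-Lipschitz, so $\nm{\nabla\Phi(x)}^2\le4\kappa(\phi(x_0)-\Phi(x))$. Hence
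\begin{equation}\label{eq:residual}
\nm{\nabla\Phi(x)}\le r/8\quad\text{and}\quad\nm{x-x_0}\le2\qquad\text{for }x\in\X_r(x_0).
\end{equation}
It therefore suffices to treat $\varrho\le2$. Choose $j$ with $r/4<2^{-j}\varrho\le r/2$ and run a probe from the center of the ball. By (i), it ends within $r/2$ of each of the separated points with probability at least $2^{-kj}$. These events are disjoint, so there are at most $2^{kj}\le(4\varrho/r)^k$ points. The ball of radius $2$ about $x_0$ gives the last claim.\qed

\subsection{Proof of Proposition~\ref{prop:count}}\label{pf:count}

We need two lemmas. For convex $\psi$, let $\partial_\zeta\psi(v)$ be the set of $g$ such that $\psi(v')\ge\psi(v)+\ip g{v'-v}-\zeta$ for all $v'$.

\begin{lemma}\label{lem:convex}
Let $\psi:\R^M\to\R$ be convex and $r>0$. Let $n(v)$ be the largest size of a $2M^{3/2}r$-separated set of vectors in $\partial_{r^2}\psi(v)$ of norm at most $1$. If $v$ is uniform on the unit ball, then $\E n(v)\le e^3$.
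\end{lemma}
\begin{proof}
If $M^{3/2}r\ge1$ then $n\le1$. So assume $\varrho:=r\sqrt M<1/M$. The proximal map $P=(I+\partial\psi/M)^{-1}$ is $1$-Lipschitz. Take $g\in\partial_{r^2}\psi(v)$ and put $v'=P(v+g/M)$, so that $g'=g+M(v-v')\in\partial\psi(v')$. Adding the two subgradient inequalities gives $\ip{g-g'}{v'-v}\le r^2$, that is, $\nm{v'-v}\le r/\sqrt M=\varrho/M$.

Now consider the balls of radius $\varrho$ about $v+g/M$, as $g$ ranges over the separated set. They are disjoint, they lie in the ball of radius $1+2/M$ about the origin, and $P$ maps them to within $(1+1/M)\varrho$ of $v$. If $\upsilon$ is the volume of the unit ball, then
\[
n(v)\,\upsilon\varrho^M\le\int_{\nm w\le1+2/M}1\{\nm{P(w)-v}\le(1+1/M)\varrho\}\,dw.
\]
Integrating over $v$ gives $\E n(v)\le(1+2/M)^M(1+1/M)^M\le e^3$.
\end{proof}

\begin{lemma}\label{lem:change}
Let Assumption~\ref{as:density} hold and $\nu\ge2$. Let $V:\R^d\to\R^d$ be Lipschitz with $\nm V\le\tau/\nu$ and $\nm{DV}_F\le1/(2\nu)$ almost everywhere. Then every measurable $f:\R^d\to[0,e^\nu]$ satisfies $\E f(X)\le e^2\,\E f(X+V(X))+e$.
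\end{lemma}
\begin{proof}
For $t\in[0,\nu]$ the map $tV$ is $\frac12$-Lipschitz, so $u\mapsto u+tV(u)$ is a bi-Lipschitz bijection. Put
\[
\Lambda_t(u)=\det(I+tDV(u))\,\frac{p(u+tV(u))}{p(u)}>0.
\]
Changing variables gives $\E\Lambda_t(X)=1$ and $\E f(X)=\E[f(X+V(X))\Lambda_1(X)]$.

The second derivative in $t$ of $\log\det(I+tDV)$ is $-\operatorname{tr}[((I+tDV)^{-1}DV)^2]\ge-4\nm{DV}_F^2\ge-\nu^{-2}$. By Assumption~\ref{as:density}, $\log p(u+tV(u))+t^2/(2\nu^2)$ is convex in $t$. Hence $\log\Lambda_t+t^2/\nu^2$ is convex in $t$, and it vanishes at $0$. Comparing $t=1$ with $t=\nu$ gives $\Lambda_1^\nu\le e\Lambda_\nu$, so $\E\Lambda_1^\nu\le e$.

Where $\Lambda_1>e^2$, we have $e^\nu\Lambda_1\le e^{\nu-2(\nu-1)}\Lambda_1^\nu\le\Lambda_1^\nu$. Splitting the expectation according to this event proves the claim.
\end{proof}

We turn to the proposition. Let $\nu=k\log(8/r)\ge2$, so that $N_r\le e^\nu$ by Lemma~\ref{lem:probe}. Each set $\{N_r\ge m\}$ is a projection of a $\sigma$-compact set, so $N_r$ is measurable. Put
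\[
\lambda=\frac1{2B\kappa^2},\quad\eta=\frac\lambda{16},\quad s=\frac\eta{2B},\quad\pi=\tfrac12e^{-8\kappa^2/s^2},\quad M=\Big\lceil\frac{\nu+\log(1/\pi)}\pi\Big\rceil,\quad t=\frac{\min\{1,\tau\}}{3\nu B\kappa\sqrt M}.
\]
Draw independent Gaussians $\xi_1,\dots,\xi_M$. Define the vector fields $e_i(u)=H(A(u)+s\xi_i)$, and let $\mathsf E_u$ be the $d\times M$ matrix with columns $e_i(u)$. Then $\nm{\mathsf E_u}\le B\sqrt M$.

\paragraph{Step 1: the fields approximate all nearby gradients.}
Let $\mathcal K_u=\{H(a):\nm{a-A(u)}\le4\kappa\}$. Call $u$ \emph{good} if every point of $\mathcal K_u$ is within $3\eta$ of some $e_i(u)$.

Fix $u$. By Lemma~\ref{lem:hit} applied to $H$, each point of $\mathcal K_u$ is within $\eta$ of $e_1(u)$ with probability at least $\pi$. For $2\eta$-separated points these events are disjoint, so a maximal $2\eta$-separated subset of $\mathcal K_u$ has at most $1/\pi$ points. If each of them is within $\eta$ of some $e_i(u)$, then $u$ is good. Thus
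\begin{equation}\label{eq:good}
\mathbb P(u\text{ is not good})\le\pi^{-1}e^{-M\pi}\le e^{-\nu}.
\end{equation}

\paragraph{Step 2: the fields distinguish near-optimal points.}
Let $u$ be good and $\nm{x_0-u}\le1$. We claim that
\begin{equation}\label{eq:embed}
\nm{\mathsf E_u^T(x-x')}\ge\eta\nm{x-x'}\qquad\text{for all }x,x'\in\X_r(x_0)\text{ with }\nm{x-x'}>r.
\end{equation}
Write $x-x'=\Delta w$ with $\Delta>r$ and $\nm w=1$. Put $h=(A(x)-A(x'))/\Delta$, so $\nm h\le\kappa$. By~\eqref{eq:residual},
\[
\ip{H(A(x))-H(A(x'))}w=\Delta+\ip{\nabla\Phi(x)-\nabla\Phi(x')}w\ge\tfrac34\Delta.
\]
The mean value theorem gives a point $a$ between $A(x')$ and $A(x)$ with $\ip{DH(a)h}w\ge\frac34$. Therefore
\[
\ip{H(a+\lambda h)-H(a)}w\ge\tfrac34\lambda-\tfrac12B\kappa^2\lambda^2=8\eta.
\]
Both $x$ and $x'$ are within $3$ of $u$, so $\nm{a-A(u)}\le3\kappa$. Hence $H(a)$ and $H(a+\lambda h)$ lie in $\mathcal K_u$. Since $u$ is good, $\ip{e_i(u)-e_{i'}(u)}w\ge2\eta$ for some $i,i'$. Some coordinate of $\mathsf E_u^Tw$ then has magnitude at least $\eta$, which proves~\eqref{eq:embed}.

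\paragraph{Step 3: moving along the fields breaks ties.}
Fix the $\xi_i$ and a good $u$. For $v\in\R^M$ put $x_v=u+t\mathsf E_uv$. The function
\[
\psi(v)=\phi(x_v)+\tfrac12\nm{t\mathsf E_uv}^2=\sup_x\big\{\ell(x)-\tfrac12\nm{x-u}^2+\ip v{t\mathsf E_u^T(x-u)}\big\}
\]
is finite and convex. Let $\nm v\le1$. Since $\nm{t\mathsf E_u}\le\frac13$, we have $\nm{x_v-u}\le1$. For $x\in\X_r(x_v)$, the vector $t\mathsf E_u^T(x-u)$ belongs to $\partial_{r^2}\psi(v)$ and has norm at most $1$.

Put $\varrho=2M^{3/2}r/(t\eta)>r$. By~\eqref{eq:embed}, a $\varrho$-separated subset of $\X_r(x_v)$ maps to a $2M^{3/2}r$-separated set of such vectors. Hence $n(v)$ balls of radius $\varrho$ cover $\X_r(x_v)$. For $v$ uniform on the unit ball, Lemmas~\ref{lem:probe}(ii) and~\ref{lem:convex} give
\begin{equation}\label{eq:local}
\E_vN_r(u+t\mathsf E_uv)\le e^3\Big(\frac{8M^{3/2}}{t\eta}\Big)^k.
\end{equation}

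\paragraph{Step 4: the move barely changes the distribution.}
Fix the $\xi_i$ and $v$, and let $V(u)=t\mathsf E_uv$. Almost everywhere, $\nm{De_i}_F\le\sup\nm{DH}_F\,\nm{DA}\le B\kappa$. Thus $\nm V\le tB\sqrt M\le\tau/\nu$ and $\nm{DV}_F\le tB\kappa\sqrt M\le1/(2\nu)$. Apply Lemma~\ref{lem:change} with $f=N_r$, and average over the $\xi_i$ and $v$, drawn independently of $X$. Conditioning on $X=u$ and using~\eqref{eq:good} and~\eqref{eq:local},
\[
\E N_r(X)\le e+e^2\,\E N_r(X+t\mathsf E_Xv)\le e+e^2\Big[1+e^3\Big(\frac{8M^{3/2}}{t\eta}\Big)^k\Big].
\]
Up to factors depending only on $\kappa$, $B$ and $\tau$, we have $M\lesssim\nu$ and $1/t\lesssim\nu^{3/2}$. The right side is therefore at most $C(\log\frac8r)^{3k}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Since $\ell$ is $1$-Lipschitz, a maximizer $x^\star$ exists, $\nm{x^\star-x_0}\le1$, and $\phi(x_0)-\Phi(x_0)\le\frac12$.

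Consider round $t$, and suppose some $u\in\U_{t-1}$ is within $4r$ of $x^\star$, as holds for $t=1$. Say the round \emph{succeeds} if a probe from $u$ ends within $2^{-j}4r\le r/(23\kappa)$ of $x^\star$. By Lemma~\ref{lem:probe}(i), it fails with probability at most $(1-2^{-kj})^n\le1/(T\bar N^2)$.

A successful endpoint lies within $5r$ of $u$. Its suboptimality is at most $\kappa(r/(23\kappa))^2\le r^2/(512\kappa)$. It is therefore not deleted, and all endpoints that remain lie in $\X_r(x_0)$. It follows that $|\U_t|\le N_r(x_0)\le\bar N$ and that $\U_t$ contains a point within $2r$ of $x^\star$. This is the hypothesis for the next round. All rounds succeed with probability at least $1-\bar N^{-2}$, so
\[
\E[\phi(x_0)-\Phi(\hat x)]\le\frac{4^{-T}}{512}+\frac{\bar N^{-2}}2\le\eps.
\]

Even comparing all pairs of endpoints, a round costs $O(jn^2\bar N^2)$ passes. Since $n\le(2\kappa)^{O(\kappa^2)}T$, this proves the worst-case bound.

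For the average bound we avoid comparing all pairs. Call two points of $\U_t$, possibly equal, \emph{neighbors} if they are within $10\cdot2^{-t}$. Two kept endpoints within $10r$ of each other have starting points within $20r$, and these are neighbors in $\U_{t-1}$. So we can construct $\U_t$ greedily, together with its neighbor lists, by comparing only endpoints whose starting points are neighbors. If all rounds succeed, each point has at most $40^k$ neighbors by Lemma~\ref{lem:probe}(ii), and round $t$ costs $O(40^kjn^2|\U_{t-1}|)$ passes. The event that some round fails contributes $O(Tjn^2)$ to the expected cost. The expected total is thus
\[
O(40^kjn^2)\Big(T+\sum_{t=1}^T\E N_{2^{-t}}(X)\Big)\le CT^{3k+3}
\]
by Proposition~\ref{prop:count}.\qed

\subsection{Proof of Corollary~\ref{cor:sgd}}\label{pf:sgd}

Every point at least as good as $x_0$ for the adversary lies within $2\alpha/\gamma\le\sqrt{8\kappa/\gamma}$ of $x_0$. So $F+\frac12L_{\theta\theta}\nm\cdot^2$ is convex on $\Theta$. The minimizer $\bar\theta$ defining $\widetilde F(\theta^t)$ is therefore unique, and $\nabla\widetilde F(\theta^t)=2L_{\theta\theta}(\theta^t-\bar\theta)$; see~\cite{DD}.

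Let $g^t$ be the stochastic gradient and condition on $\theta^t$. Using $\hat x^t$ as a candidate in the supremum at $\bar\theta$ gives
\[
F(\bar\theta)\ge F(\theta^t)-\eps+\E\ip{g^t}{\bar\theta-\theta^t}-\tfrac12L_{\theta\theta}\nm{\bar\theta-\theta^t}^2.
\]
Also $F(\bar\theta)+L_{\theta\theta}\nm{\bar\theta-\theta^t}^2\le F(\theta^t)$. Hence $\E\ip{g^t}{\bar\theta-\theta^t}\le\eps-\frac12L_{\theta\theta}\nm{\bar\theta-\theta^t}^2$. Since projection is nonexpansive,
\begin{align*}
\E\widetilde F(\theta^{t+1})&\le F(\bar\theta)+L_{\theta\theta}\E\nm{\bar\theta-\theta^t+\eta g^t}^2\\
&\le\widetilde F(\theta^t)-\frac\eta4\nm{\nabla\widetilde F(\theta^t)}^2+2\eta L_{\theta\theta}\eps+\eta^2L_{\theta\theta}\bar g^2.
\end{align*}
Sum over $t$ and use $0\le\widetilde F\le F$. The cost bound follows from Corollary~\ref{cor:nets}, because each sample is independent of $\theta^t$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{pf:hard}

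We reduce from finding an $m$-clique in a graph on $\{1,\dots,n\}$, with $m,n\ge2$. Vertices are encoded by a Sidon set, as in~\cite{Froese}. Notation in this proof is local. Put
\[
M=m^2n^2,\quad\omega=\frac1{3M},\quad\mu=\omega^3,\quad\delta=\frac\mu{m(30n^3)^3},\quad\Gamma=\frac{\mu\delta^2}2,\quad\lambda=\frac\Gamma{10m}.
\]

\paragraph{Encoding the graph.}
Let $s_v=10(v+2nv^2)\le30n^3$. The sum $s_v+s_w$ determines $v+w\in[2,2n]$ by reduction modulo $20n$. It then determines $v^2+w^2$, and hence $\{v,w\}$. The spline $b(t)=\frac12\sum_{i=0}^3(-1)^i\binom3i(t+\frac32-i)_+^2$ vanishes for $|t|\ge\frac32$ and satisfies $0\le b\le b(0)=\frac34$. For $t\in\R^m$ let
\[
P(t)=\sum_i\sum_vb(t_i-s_v)+\sum_{i<j}\ \sum_{\text{edges }vw}b(t_i+t_j-s_v-s_w).
\]
There are at most $M$ terms. Each of the $K=m+\binom m2$ inner sums is at most $\frac34$, since its terms have disjoint supports.

A clique $v_1,\dots,v_m$ gives $P=\frac34K$ at $t_i=s_{v_i}$. Conversely, suppose all inner sums are positive. Then each $t_i$ is within $\frac32$ of some $s_{v_i}$, and each $s_{v_i}+s_{v_j}$ is within $\frac92$ of the sum for an edge. The two sums are equal, so the $v_i$ form a clique. Without a clique, therefore, $P\le\frac34(K-1)$.

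\paragraph{Realizing it with ELUs.}
Let $h(t)=\elu(-t)+t=(e^{-t}-1+t)1\{t>0\}$. The difference $h(t)-\frac12t_+^2$ lies in $[-\frac16t_+^3,0]$ and has a $1$-Lipschitz second derivative. Third differences annihilate linear functions, so
\[
\tilde b(t)=(\delta\omega)^{-2}\sum_{i=0}^3(-1)^i\tbinom3i\elu\big(-\delta\omega(t+\tfrac32-i)\big)
\]
satisfies $|\tilde b-b|\le\delta\omega$ everywhere. Replacing $b$ by $\tilde b$ gives $\tilde P$ with $|\tilde P-P|\le M\delta\omega\le\frac1{24}$. Define $g(u)=\sum_i\elu(-u_i)+\mu\delta^2\tilde P(u/\delta)$ and
\[
\Psi(u)=g(u)-\tfrac12\nm{u-\mathbf1}^2+\tfrac m2=\sum_i\big(h(u_i)-\tfrac12u_i^2\big)+\mu\delta^2\tilde P(u/\delta).
\]
The last sum over $i$ is never positive, and at $u_i=\delta s_{v_i}$ it is at least $-m(30n^3\delta)^3/6=-\mu\delta^2/6$. Put $\Psi_0=\mu\delta^2(\frac34(K-1)+\frac1{24})$. Then $\sup\Psi\le\Psi_0$ without a clique, and $\sup\Psi\ge\Psi_0+\Gamma$ with one.

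\paragraph{The instance.}
Take logits $(0,f)$ with $f(x)=2\lambda^2g(x/\lambda)$, the first label, and $x_0=\lambda\mathbf1$. Then $\ell=\log(1+e^f)$. The hidden matrix of $g$ has squared norm at most $1+8M\omega^2\le2$. Its output vector has squared norm at most $m+20M\omega^2\le m+1$. Hence $\alpha_1\le\sqrt2/\lambda$, $\alpha_2\le4\lambda\sqrt m$, and $L=\sqrt2\alpha_1\alpha_2+\alpha_2^2\le9\sqrt m$.

A maximizer $x^\star=\lambda u^\star$ satisfies $\nm{x^\star-x_0}\le\alpha_2$. So $\nm{u^\star}\le5\sqrt m$ and $|g(u^\star)|\le6m$. Since $0\le\log(1+e^f)-\log2-f/2\le f^2/8$ and $18m^2\lambda^2\le\Gamma/4$,
\[
\sup\Psi\le\frac{\phi_1-\log2}{\lambda^2}+\frac m2\le\sup\Psi+\frac\Gamma4.
\]
Thus accuracy $\eps=\lambda^2\Gamma/4$ decides whether there is a clique. All weights are rational, and $N/\eps$ and the construction time are at most $(mn)^{c_1}$ for an absolute $c_1$.

Randomized ETH rules out time $O(2^{c_0n_0})$ for 3-coloring graphs on $n_0$ vertices, for some $c_0>0$~\cite{IPZ}. Split the vertices into $m=\lfloor\kappa^2/81\rfloor$ groups, and join compatible proper colorings of different groups. This gives an $m$-clique instance with $n\le m3^{\lceil n_0/m\rceil}$. An algorithm as in (a) would then decide 3-colorability in time $O(2^{c_2(c+1/m)n_0})$, with $c_2$ absolute. For small $c$ and large $\kappa$ this is a contradiction.

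For (b), let $m$ be part of the input and take $f(x)=\lambda'\tilde P(30mn^3x)$. Some inverse polynomial $\lambda'$ makes $L\le1$, and the unit ball contains the encodings of all cliques. The maximum of $\ell$ over that ball is at least $\lambda'/3$ larger with a clique than the corresponding bound without one.\qed

\subsection{Proof of Theorem~\ref{thm:cert}}\label{pf:cert}

Write $J(\gamma)=\gamma\rho+\E\phi_\gamma$. The surrogate is nonincreasing in $\gamma$, and $0\le\ell\le\phi_\gamma\le\ell+\alpha^2/(2\gamma)$. Let $\gamma_i=(1+\eps)^i/(6\rho_1)$ for $i=0,\dots,I$, stopping at the first $\gamma_I\ge\alpha^2/(2\eps)$. Since $\alpha^2/\gamma_0\le2\kappa$, there are $O(\eps^{-1}\log\frac\kappa\eps)$ grid points.

At $\gamma_i$, the value returned on a sample $Z$ lies in $[0,\ell(Z)+\kappa]$, and its mean lies in $[\E\phi_{\gamma_i}-\eps,\E\phi_{\gamma_i}]$. Take a median of means over $O(\bar v\eps^{-2}\log\frac{I+1}\delta)$ runs. With probability at least $1-\delta$, this gives estimates $m_i\in[\E\phi_{\gamma_i}-2\eps,\E\phi_{\gamma_i}+\eps]$ for all $i$. Put $\widehat R(\rho)=\min_i\{\gamma_i\rho+m_i\}+2\eps$. By~\eqref{eq:dual},
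\[
R(\rho)\le\widehat R(\rho)\le\min_iJ(\gamma_i)+3\eps.
\]

Suppose $R(\rho)\le\frac12$. For $\gamma<\gamma_0$, moving each $X$ to $x_Y$ shows that $J(\gamma)\ge\log2-\frac16>\frac12$. So $R(\rho)=\inf_{\gamma\ge\gamma_0}J(\gamma)$. Rounding $\gamma\in[\gamma_0,\gamma_I]$ up to the grid multiplies $J$ by at most $1+\eps$. For $\gamma>\gamma_I$ we have $J(\gamma_I)\le J(\gamma)+\eps$. Hence $\min_iJ(\gamma_i)\le R(\rho)+\eps$.\qed

\subsection{Proof of Proposition~\ref{prop:nets}}\label{pf:nets}

\paragraph{The softmax map.}
Its Jacobian $J=\diag(q)-qq^T$ is positive semidefinite, with trace at most $1$ and absolute row sums at most $\frac12$. Thus $\nm J\le\frac12$ and $\nm J_F^2\le\frac12$. Differentiating again gives the Laplacian $\Delta q=-2Jq$. For a fixed probability vector $q_0$, completing the square yields
\[
\tfrac12\Delta\nm{q-q_0}^2=\nm J_F^2-2(q-q_0)^TJq\le\nm J_F^2+\tfrac12q_0^TJq_0\le1.
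\]
Integrating along the heat flow gives $\E\nm{q(a+s\xi)-q(a)}^2\le s^2$. Let $\mathbf e_y$ be the $y$th basis vector and put $\bar q(a)=(q(\sqrt2a)-\mathbf e_y)/\sqrt2$. This map satisfies the same noise bound and Jacobian bounds, and $\nm{\bar q}\le1$.

\paragraph{Factoring the gradient.}
As functions of the rescaled input, define $a_l=\sigma_l'(\theta_lf_{l-1}+b_l)/L_l^0$ for $l\le D$, and $a_{D+1}=f_D/\sqrt2$. For $l\le D$ the entries of $a_l$ lie in $[-1,1]$. With $M_l=\theta_l^T/\nm{\theta_l}$, the gradient of the rescaled loss is
\begin{equation}\label{eq:backprop}
M_1\diag(a_1)\cdots M_D\diag(a_D)\,\bar q(a_{D+1}).
\end{equation}
Since $f_l$ is $\alpha_l$-Lipschitz in the original input, $a_l$ is $\omega_l$-Lipschitz in Euclidean norm, where
\[
\omega_l=\frac\alpha\gamma\cdot\frac{L_l^1\alpha_l}{(L_l^0)^2}\quad(l\le D),\qquad\omega_{D+1}=\frac{\alpha_D^2}\gamma,\qquad\sum_{l=1}^{D+1}\omega_l=\frac L\gamma\le\kappa.
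\]
So~\eqref{eq:backprop} has norm at most $1$. Changing one factor at a time shows that it is $\kappa$-Lipschitz.

\paragraph{Part (a).}
Let $S$ have blocks $\sqrt{\kappa/\omega_l}\,a_l$, omitting the constant blocks with $\omega_l=0$. Its squared Lipschitz constant is at most $\kappa\sum_l\omega_l\le\kappa^2$. Let $G$ undo this scaling and evaluate~\eqref{eq:backprop}. Adding $s\xi$ to $S$ adds $s_l\xi_l$ to $a_l$, where $s_l^2=s^2\omega_l/\kappa$ and $\sum_ls_l^2\le s^2$.

Put $v_{D+1}=\bar q(a_{D+1}+s_{D+1}\xi_{D+1})$ and $v_l=M_l\diag(a_l+s_l\xi_l)v_{l+1}$, and let $\bar v_l$ be the same vectors without noise. Since $\xi_l$ is centered and independent of $v_{l+1}$,
\[
\E\nm{v_l}^2\le(1+s_l^2)\E\nm{v_{l+1}}^2,\qquad
\E\nm{v_l-\bar v_l}^2\le\E\nm{v_{l+1}-\bar v_{l+1}}^2+s_l^2\,\E\nm{v_{l+1}}^2.
\]
We have $\nm{v_{D+1}}\le1$ and $\E\nm{v_{D+1}-\bar v_{D+1}}^2\le s_{D+1}^2$. For $s\le1$ it follows that
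\[
\E\nm{v_1-\bar v_1}^2\le\sum_ls_l^2\prod_{i>l}(1+s_i^2)=\prod_l(1+s_l^2)-1\le e^{s^2}-1\le2s^2.
\]

\paragraph{Part (b).}
Let $A=(a_1,\dots,a_{D+1})$, which is $\kappa$-Lipschitz. Fix a $C^2$ function $\chi:\R\to[-2,2]$ that is the identity on $[-1,1]$ and has $|\chi'|,|\chi''|\le1$. Let $H$ be~\eqref{eq:backprop} with $\chi$ applied to the entries of $a_1,\dots,a_D$. Then $H\circ A$ is the gradient, and $\nm H\le2^D$.

For $l\le D$, the Jacobian of $H$ in $a_l$ has the form $Q\diag(w)$ with $\nm Q\le2^{l-1}$ and $\nm w\le2^{D-l}$. Its Frobenius norm is at most $2^D$. The same bound holds for $l=D+1$, because $\nm J_F\le1$. So $\nm{DH}_F\le2^D\sqrt{D+1}$.

For unit vectors $h,h'$, the second derivative of the softmax has entries $q_i[(h_i-\ip qh)(h_i'-\ip q{h'})-h^TJh']$, and its norm is bounded by an absolute constant. Hence $D^2H[h,h']$ is a sum of $(D+1)^2$ terms of norm $O(2^D)$.

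Finally, write $H(a+s\xi)-H(a)$ as $D+1$ differences by adding the noise to the blocks in the order $1,\dots,D+1$. In the $l$th difference, the factors to the left of the $l$th have total norm at most $2^{l-1}$, and those to its right are deterministic. Since $\chi$ is $1$-Lipschitz and $\bar q$ satisfies the noise bound above, each difference has second moment at most $4^Ds^2$. So part (b) holds with $B=O(D^22^D)$.\qed

\end{document}
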